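# A Short Proof of a Corrected Strong Convergence Theorem for the Split Equality Fixed Point Problem in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niu, Zhou, Zhang and Qin stated a strong convergence theorem for the split equality fixed point problem with uniformly Lipschitzian quasi-asymptotically pseudo-contractive mappings. As printed, the theorem is false. We give a short, self-contained proof under three conditions on which the original proof also relies: the averaging parameters stay away from 1, the step sizes are restricted by both operator norms, and the sets onto which one projects are convex. Examples show that none of the three can be omitted. The original demiclosedness and summability hypotheses are not needed. The same proof covers a scheme with one extra real variable, for which convexity is automatic.

**Keywords:** Split equality fixed point problem; quasi-asymptotically pseudo-contractive mapping; shrinking projection method; strong convergence

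## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Moudafi [2] considered a symmetric version with two operators. Its fixed point form is as follows. Given real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and mappings $T:H_1\to H_1$ and $S:H_2\to H_2$ with fixed point sets $F(T)$ and $F(S)$, the split equality fixed point problem is to find a point of

$$\Omega=\{(x,y)\in F(T)\times F(S): Ax=By\}. \tag{1.1}$$

Weakly convergent methods were given by Moudafi and Al-Shemas [3] and by Che and Li [4]. In 2015, Chang, Wang and Qin [5] treated quasi-pseudo-contractive mappings, obtaining strong convergence under semi-compactness. Projections onto shrinking sets were used to avoid semi-compactness by Zhang et al. [6] for a related problem and, as reported in [7], by Tang et al. for (1.1).

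In 2018, Niu, Zhou, Zhang and Qin [7] considered uniformly $L$-Lipschitzian, $\{l_n\}$-quasi-asymptotically pseudo-contractive mappings. From $(x_n,y_n)$ they compute

$$
\begin{aligned}
u_n&=x_n-\gamma_nA^*(Ax_n-By_n), & z_n&=\alpha_nx_n+(1-\alpha_n)K_nu_n,\\
v_n&=y_n+\gamma_nB^*(Ax_n-By_n), & s_n&=\alpha_ny_n+(1-\alpha_n)G_nv_n,
\end{aligned}\tag{1.2}
$$

where $K_n=(1-\xi)I+\xi T^n((1-\eta)I+\eta T^n)$ and $G_n$ is formed from $S$ in the same way. Write $H=H_1\times H_2$, $w_n=(x_n,y_n)$, $t_n=(z_n,s_n)$ and

$$M=\sup_n l_n,\qquad k_n=1+\xi(l_n-1)(1+\eta l_n),\qquad \rho_n=1+(1-\alpha_n)(k_n^2-1).$$

Their next iterate is given by

$$D_1=H,\quad D_{n+1}=\{w\in D_n:\|t_n-w\|^2\le\rho_n\|w_n-w\|^2\},\quad w_{n+1}=P_{D_{n+1}}w_1. \tag{1.3}$$

In [7] the set $D_n$ is written $C_n\times Q_n$ and each coordinate is projected separately. This agrees with (1.3) whenever $D_n$ is a product of closed convex sets. We do not require it to be a product.

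Theorem 3.1 of [7] asserts that $w_n$ converges strongly to a point of $\Omega$ if $\Omega\ne\emptyset$, $T$ and $S$ are demiclosed at zero, and:

- (a) $L\ge1$ and $\sum(l_n-1)<\infty$;
- (b) $\alpha_n\in(0,1)$ and $\liminf\alpha_n>0$;
- (c) $0<\gamma_n<\max(\|A\|^{-2},\|B\|^{-2})$ and $\liminf\gamma_n>0$;
- (d) $0<\xi<\eta<1/\big(M+1+\sqrt{(M^2+1)/4+L^2}\big)$.

This statement cannot be proved verbatim. Step 1 of the proof in [7] asserts that the sets $D_n$ are convex. Step 2 uses (c) with $\min$ in place of $\max$. Step 4 needs $1-\alpha_n$ to stay away from zero. None of these follows from the hypotheses, and without any one of them the conclusion can fail (Examples 3.4 and 3.5).

We prove the theorem with these three corrections, and without demiclosedness, (a), or $\liminf\alpha_n>0$. We also give a variant of (1.3) that needs no convexity assumption. The proof is short for two reasons. First, the basic estimate retains a residual term that is discarded in [7, Lemma 2.4], so nothing has to be proved about the fixed points or the demiclosedness of $K_n$ and $G_n$. Second, we obtain the strong limit first and substitute it into the inequality defining the sets, which replaces the long estimates of Step 4 in [7].

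The ingredients have earlier sources. The product space formulation is standard. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [8]. Obtaining the limit first and identifying it afterwards is the approach of Kimura and Takahashi [9]. Bauschke, Chen and Wang [10] used a Cauchy sequence argument to dispense with demiclosedness for a quasi-nonexpansive mapping. Lemma 2.3 is a form of the estimate of Ishikawa [11], which Schu [12] adapted to asymptotically pseudo-contractive mappings. The extra variable is the lifting to a paraboloid familiar from computational geometry [13].

## 2 Preliminaries

All Hilbert spaces are real, products carry the sum of the inner products, and $\to$ denotes norm convergence. The metric projection $P_C$ onto a nonempty closed convex set $C$ satisfies

$$\|y-P_Cx\|^2+\|x-P_Cx\|^2\le\|x-y\|^2\qquad(y\in C). \tag{2.1}$$

**Definition 2.1.** A self-mapping $U$ of a Hilbert space is *uniformly $L$-Lipschitzian* if $\|U^nx-U^ny\|\le L\|x-y\|$ for all $x,y$ and all $n\ge1$.

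**Definition 2.2.** Let $l_n\ge1$ and $l_n\to1$. The mapping $U$ is *$\{l_n\}$-quasi-asymptotically pseudo-contractive* if $F(U)\neq\emptyset$ and, for all $x$, all $p\in F(U)$ and all $n\ge1$,

$$\|U^nx-p\|^2\le l_n\|x-p\|^2+\|U^nx-x\|^2. \tag{2.2}$$

**Lemma 2.3.** *Let $U$ satisfy Definitions 2.1 and 2.2. Suppose that $0<\xi\le\eta$ and $c:=\xi\eta\,(1-(1+M)\eta-L^2\eta^2)>0$. Put $W_n=(1-\xi)I+\xi U^n((1-\eta)I+\eta U^n)$. Then, for all $x$ and all $p\in F(U)$,*

$$\|W_nx-x\|\le\|x-U^nx\|, \tag{2.3}$$

$$\|W_nx-p\|^2\le k_n\|x-p\|^2-c\,\|x-U^nx\|^2. \tag{2.4}$$

**Proof.** Translate so that $p=0$. Put $l=l_n$, $a=x-U^nx$, $y=x-\eta a$ and $d=x-U^ny$. Then $W_nx=x-\xi d$ and $\|d-a\|\le L\eta\|a\|$. Since $c>0$ forces $\xi<1/2$ and $L\eta<1$, this gives (2.3).

Expanding (2.2) at $y$, (2.2) at $x$, and $\|d-a\|^2\le L^2\eta^2\|a\|^2$ gives, respectively,

$$
\begin{aligned}
-2\langle d,x\rangle&\le l\|y\|^2-\|x\|^2-2\eta\langle d,a\rangle+\eta^2\|a\|^2,\\
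\|y\|^2=\|x-\eta a\|^2&\le(1+\eta(l-1))\|x\|^2+\eta^2\|a\|^2,\\
-2\langle d,a\rangle&\le-\|d\|^2-(1-L^2\eta^2)\|a\|^2 .
\end{aligned}
$$

Inserting the last two inequalities into the first yields

$$-2\langle d,x\rangle+\eta\|d\|^2\le(l-1)(1+\eta l)\|x\|^2-\eta\,(1-(1+l)\eta-L^2\eta^2)\|a\|^2 .$$

Since $\|W_nx\|^2\le\|x\|^2+\xi\,(-2\langle d,x\rangle+\eta\|d\|^2)$ and $l\le M$, (2.4) follows. ∎

**Lemma 2.4** (well known; compare [10]). *Let $X_1\supset X_2\supset\cdots$ be closed convex subsets of a Hilbert space with a common point. For every $h$, the sequence $h_n=P_{X_n}h$ converges strongly to a point of $\bigcap_nX_n$.*

**Proof.** For $m\ge n$, (2.1) gives $\|h_m-h_n\|^2\le\|h_m-h\|^2-\|h_n-h\|^2$. Thus $\|h_n-h\|$ is nondecreasing. It is bounded by the distance from $h$ to a common point, so it converges, and $\{h_n\}$ is Cauchy. The limit lies in each of the closed sets $X_n$. ∎

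## 3 Main Results

**Theorem 3.1.** *Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Let $T:H_1\to H_1$ and $S:H_2\to H_2$ be uniformly $L$-Lipschitzian and $\{l_n\}$-quasi-asymptotically pseudo-contractive, with $\Omega\ne\emptyset$. Let $w_1\in H$ be arbitrary, compute $t_n$ from $w_n$ by (1.2), and assume:*

1. *$\alpha_n\in[0,1]$ and $\limsup\alpha_n<1$;*
2. *$\gamma_n>0$, $\gamma_n(\|A\|^2+\|B\|^2)\le2$ and $\liminf\gamma_n>0$;*
3. *$0<\xi\le\eta$ and $(1+M)\eta+L^2\eta^2<1$.*

*Then, in each of the following cases, $w_n=(x_n,y_n)$ is well defined and converges strongly to a point of $\Omega$.*

*(i) The point $w_{n+1}$ is given by (1.3), and the sets $D_n$ so produced are convex.*

*(ii) The point $w_{n+1}$ is given by $(w_{n+1},\tau_{n+1})=P_{E_{n+1}}(w_1,0)$, where $E_1=H\times\mathbb R$ and*

$$E_{n+1}=\{(w,\tau)\in E_n:\|t_n-w\|^2\le\rho_n\|w_n-w\|^2+(\rho_n-1)(\tau-\|w\|^2)\}. \tag{3.1}$$

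**Proof.** Define $U(x,y)=(Tx,Sy)$ and $\Lambda(x,y)=Ax-By$. Adding the squared inequalities for $T$ and $S$ shows that $U$ satisfies Definitions 2.1 and 2.2. Also $\Omega=F(U)\cap\ker\Lambda$ and $\|\Lambda\|^2\le\|A\|^2+\|B\|^2$. With $r_n=(u_n,v_n)$, (1.2) becomes

$$r_n=w_n-\gamma_n\Lambda^*\Lambda w_n,\qquad t_n=\alpha_nw_n+(1-\alpha_n)W_nr_n .$$

Fix $p\in\Omega$.

**Step 1. The sets have a common point.** Since $\Lambda p=0$, condition 2 gives

$$\|r_n-p\|^2\le\|w_n-p\|^2-\gamma_n(2-\gamma_n\|\Lambda\|^2)\|\Lambda w_n\|^2\le\|w_n-p\|^2 .$$

Hence, by (2.4),

$$\|W_nr_n-p\|^2\le k_n\|w_n-p\|^2-c\,\|r_n-U^nr_n\|^2. \tag{3.2}$$

Convexity of $\|\cdot\|^2$ and $k_n\le k_n^2$ now give $\|t_n-p\|^2\le\rho_n\|w_n-p\|^2$. By induction, $p\in D_n$ for all $n$ in case (i), and $(p,\|p\|^2)\in E_n$ for all $n$ in case (ii). All these sets are closed. Each $E_n$ is convex, because the terms in $\|w\|^2$ cancel in (3.1) and leave an affine inequality in $(w,\tau)$. So the iteration is well defined.

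**Step 2. The sequences $w_n$ and $t_n$ have a common limit.** By Lemma 2.4, $w_n\to w^*\in\bigcap D_n$ in case (i), and $(w_n,\tau_n)\to(w^*,\tau^*)\in\bigcap E_n$ in case (ii). In case (i) put $\tau^*=\|w^*\|^2$. Since $\rho_n\to1$, in both cases

$$\|t_n-w^*\|^2\le\rho_n\|w_n-w^*\|^2+(\rho_n-1)(\tau^*-\|w^*\|^2)\to0 .$$

**Step 3. The limit lies in $\Omega$.** We have $(1-\alpha_n)(W_nr_n-w_n)=t_n-w_n\to0$, so $W_nr_n\to w^*$ by condition 1. As $k_n\to1$, (3.2) gives $r_n-U^nr_n\to0$, and then (2.3) gives $r_n\to w^*$.

Thus $\gamma_n\Lambda^*\Lambda w_n=w_n-r_n\to0$. Since $\liminf\gamma_n>0$, we get $\Lambda^*\Lambda w^*=0$, and hence $\Lambda w^*=0$. Finally,

$$\|U^nw^*-w^*\|\le(L+1)\|r_n-w^*\|+\|U^nr_n-r_n\|\to0,$$

so continuity of $U$ gives $Uw^*=\lim U^{n+1}w^*=w^*$. Therefore $w^*\in\Omega$. ∎

**Remark 3.2.** Case (i) contains Theorem 3.1 of [7] with the three corrections described in the Introduction. Indeed, (c) with $\min$ implies condition 2, and (d) gives $(1+M+L)\eta<1$, which implies condition 3.

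If $l_n\equiv1$, then $D_n$ is an intersection of half-spaces and $E_n=D_n\times\mathbb R$, so the two cases coincide. If $\rho_n>1$ and $t_n\ne w_n$, the inequality in (1.3) describes the complement of an open ball, so convexity is a severe restriction. Case (ii) removes it. The customary way to obtain half-spaces is to add an error term built from an a priori bound, as in Kim and Xu [14]. Rule (3.1) needs no such bound.

The proof also gives the corresponding corrected form of [7, Corollary 3.3].

**Corollary 3.3.** *Let $T$ and $S$ be $L$-Lipschitzian and quasi-pseudo-contractive, meaning that (2.2) holds for $n=1$ with $l_1=1$. Assume $\Omega\neq\emptyset$, conditions 1 and 2, and $0<\xi\le\eta<1/(1+\sqrt{1+L^2})$. Replace $T^n,S^n,\rho_n$ by $T,S,1$ in (1.2)–(1.3). Then $w_n$ is well defined and converges strongly to a point of $\Omega$.*

**Proof.** The sets $D_n$ are convex, and condition 3 holds with $M=1$. Read the proofs of Lemma 2.3 and Theorem 3.1(i) with $U$ for $U^n$ and $1$ for $l_n$. The last display then gives $Uw^*=w^*$ directly. ∎

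The following examples play no part in the proof. They satisfy all the printed hypotheses of [7, Theorem 3.1] and show that none of the three corrections can be omitted.

**Example 3.4** (the parameters). Let $H_1=H_2=\mathbb R$, $H_3=\mathbb R^2$, $Ax=(x,0)$, $By=(0,y/3)$, $T=S=I$, $L=l_n=1$ and $w_1=(1,0)$, with any $\xi,\eta$ as in (d). Then $\Omega=\{(0,0)\}$. Along the iteration, $y_n=s_n=0$ and $z_n=(1-(1-\alpha_n)\gamma_n)x_n$, and each $D_n$ is the product of a closed interval with $\mathbb R$.

- Take $\gamma_n=1/2$ and $\alpha_n=1-2^{-n}$. Then $x_{n+1}=(x_n+z_n)/2=(1-2^{-n-2})x_n$. Hence $x_n\ge3/4$ for all $n$, and the limit is not in $\Omega$.
- Take $\alpha_n=1/2$ and $\gamma_n=8<9=\max(\|A\|^{-2},\|B\|^{-2})$. Then $z_n=-3x_n$, so $D_2=(-\infty,-1]\times\mathbb R$ and $D_3=\emptyset$.

**Example 3.5** (convexity). Here (1.3) produces a nonconvex set, and reading $P_{D_n}w_1$ as an arbitrary nearest point does not save the theorem.

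Let $H_1=\ell^2$ with orthonormal basis $e_0,e_1,\dots$, and let $H_2=H_3=\mathbb R$. Take $Ax=\langle x,e_0\rangle$, $B=I$, $T=S=0$, $L=1$, $\gamma_n=1/2$, $\xi=1/10$ and $\eta=1/5$. Identify $e_n$ with $(e_n,0)\in H$ and start at $w_1=e_1$. Choose $N$ with $b:=(1-\xi/4)^{N-1}<1/2$. Put $l_N=2$, $l_n=1$ for $n\ne N$, and $\alpha_n=1/2$ for $n\le N$.

Whenever $w_n\in\ker\Lambda$, we have $t_n=(1-(1-\alpha_n)\xi)w_n$. For $n\ne N$ the inequality in (1.3) is then

$$\langle w,w_n\rangle\le\big(1-(1-\alpha_n)\xi/2\big)\|w_n\|^2. \tag{3.3}$$

Hence $w_N=be_1$ and $D_N=\{w:\langle w,e_1\rangle\le b\}$. For $n=N$, completing the square puts the inequality in the form $\|w-\sigma e_1\|\ge R$, where $\sigma=b\,(1+\xi/(k_N^2-1))$. We have $b<\sigma<1$ because $k_N^2-1>2\xi$. Also $R>\sigma-b$, because $w_N$ violates the inequality. The identity

$$\|w-e_1\|^2=\|w-\sigma e_1\|^2-2(1-\sigma)\langle w,e_1\rangle+1-\sigma^2$$

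shows that the points of $D_{N+1}$ nearest to $w_1$ are exactly

$$be_1+v,\qquad v\perp e_1,\qquad \|v\|=\delta:=\sqrt{R^2-(\sigma-b)^2}>0 .$$

In particular, $D_{N+1}$ contains $(be_1\pm\delta e_2,0)$ and $(be_1,\delta)$ but not $(be_1,0)$. It is neither convex nor a product.

For $n>N$, choose $w_n=be_1+\delta e_n$ and $\alpha_n=\alpha$, where $\alpha\in(0,1)$ is so close to $1$ that $b^2\le(1-(1-\alpha)\xi/2)(b^2+\delta^2)$. Then $w_m$ satisfies (3.3) whenever $N<n<m$. So $w_m\in D_m\subset D_{N+1}$, and $w_m$ is a point of $D_m$ nearest to $w_1$. But $\|w_m-w_n\|=\delta\sqrt2$ for $m>n>N$, so no subsequence converges strongly.
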